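# Trading budget for cost in the Upgrading Graphical TSP

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graphical TSP, Edge upgrading, Approximation algorithms, Budget constraints

## Abstract

In the Upgrading Graphical Traveling Salesman Problem (U-GTSP), a budget is spent on reducing the traversal costs of an undirected graph, and a cheapest closed walk through all the vertices is sought. Each upgrade is paid once, however often the edge is traversed. We study the approximability of this problem. If the budget cannot be exceeded, the approximation threshold is exactly 2, unless P = NP. Our main result is that any fixed proportional excess breaks this barrier. For fixed $\theta\in(0,1/2]$ and $\varepsilon>0$, a deterministic polynomial-time algorithm spends at most $1+\theta$ times the budget and returns a tour costing at most $2-\theta+\varepsilon$ times the optimum for the original budget. In particular, the factors $3/2$ for the budget and $3/2+\varepsilon$ for the cost are attained together. This trade-off holds for arbitrary graphs, non-negative costs and prices, any number of upgrade levels, and any fixed number of budgets.

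## 1. Introduction

Improving a connection is an investment, while using it is a running cost. Landete et al. (2023) brought this distinction into the Graphical TSP of Fleischmann (1985) and Cornuéjols et al. (1985). They studied the polytope of a relaxation of the resulting problem, the U-GTSP, and designed a branch-and-cut algorithm. They also showed that choosing the route first and the upgrades afterwards can be arbitrarily bad, and left the efficient computation of good solutions for future work. To our knowledge, no approximation guarantee has been published for the U-GTSP.

Budgets are well understood when only connectivity or only degrees matter. Ravi and Goemans (1996) gave an approximation scheme for budgeted spanning trees, and Drangmeister et al. (1998) studied edge upgrading for trees. Budgeted matchings were treated in Berger et al. (2011), and several budgets in Grandoni et al. (2014).

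For tours without a budget, Christofides (1976) and Serdyukov (1978) obtained the factor $3/2$, which Karlin et al. (2021) improved slightly. For several criteria charged at every traversal, Manthey and Ram (2009) obtained the factor $2+\varepsilon$. For two such criteria, Glaßer et al. (2010) obtained the pairs $(3/2+\varepsilon,2)$ and $(3/2,2+\varepsilon)$ by randomized algorithms.

Two difficulties arise in the U-GTSP. The analysis of Christofides charges the price of a doubled edge twice, although the optimal tour pays it once. Moreover, a guarantee for weighted sums of cost and price gives only a convex combination of tours, and the usual way of extracting one solution loses further factors $1+\gamma$ and $1+1/\gamma$ (Marathe et al., 1998).

In this work we prove the following results for feasible instances, where OPT is the optimal cost within the budgets.

- With one budget that cannot be exceeded, the factor $2+\varepsilon$ is attainable, and $2-\varepsilon$ is not unless P = NP (Theorem 1).
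- For a fixed number of budgets and fixed $\theta\in(0,1/2]$ and $\varepsilon>0$, we can find in polynomial time a tour of cost at most $(2-\theta+\varepsilon)\mathrm{OPT}$ that spends at most $1+\theta$ times each budget (Corollary 1).

The first result is a short deduction from known theorems. The second is our main contribution. It follows from Theorem 8, in which each criterion may combine charges per traversal with charges paid once.

Several earlier ideas enter the proof. Deleting edges during parity correction is due to Mömke and Svensson (2016). Reconnecting with doubled edges, and anticipating this through modified costs, is due to Sebő and van Zuylen (2019). Partial exchanges along alternating cycles appear in Berger et al. (2011) and, together with topological arguments, in Grandoni et al. (2014). Section 5 adapts the recursion of Traub et al. (2022) to vector costs.

Section 2 fixes the notation and settles the case of a strict budget. Section 3 treats one criterion by means of a system of discounts on a spanning tree. In Section 4 we make this construction vary slowly with the Lagrange multipliers and apply Sperner's lemma. This controls all the criteria but leaves a bounded number of defects, which are removed in Section 5. Section 6 contains the main theorem and Section 7 the conclusions.

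## 2. The problem

Let $G=(V,E)$ be a connected undirected graph. Each edge $e$ has levels $k=1,\dots,K$, with traversal costs $c_e^k\ge0$ and prices $\alpha_e^k\geq 0$. A *tour* is a multiset of edges that connects $V$ and has even degree at every vertex. The U-GTSP asks for a tour and a level for each of its edges, with total price at most a budget $B$ and minimum traversal cost. With several budgets, $\alpha_e^k$ and $B$ are vectors. All data and parameters are rational, and the instance is assumed feasible.

Graphs may have loops and parallel edges. We write $\delta(S)$ for the cut of $S\subseteq V$, $G(S)$ for the induced subgraph, and $G/S$ for the graph with $S$ shrunk to one vertex. For a multiset $F$ of edges, $\operatorname{odd}(F)$ is the set of vertices of odd degree and $\kappa(F)$ is the number of components of $(V,F)$. We call $F$ *even* if $\operatorname{odd}(F)=\emptyset$. Ties are always broken by a fixed numbering of the edges and vertices.

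If $E'$ connects $V$ and $w\ge0$, Kruskal's algorithm shows that the minimum weight of a set $Y\subseteq E'$ with $\kappa(F\cup Y)=1$ equals

$$\int_0^\infty\Big(\kappa\big(F\cup\{e\in E':w_e\le s\}\big)-1\Big)\,ds. \tag{1}$$

**Remark 1.** As in Theorem 20 of Landete et al. (2023), levels can be replaced by parallel edges. If a tour uses several copies of an edge, we move all these traversals to the used copy of least cost. Neither the cost nor any price increases.

We therefore work with a fixed number $d$ of criteria and give each edge two vectors $c_e,\alpha_e\in\mathbb Q^d_{\ge0}$. For a multiset $F$ with multiplicities $m_e$, and for $\theta\in[0,1/2]$, let

$$c(F)=\sum_e m_ec_e,\qquad \alpha(F)=\sum_{e:\,m_e>0}\alpha_e,$$

$$f(F)=c(F)+\alpha(F),\qquad f_\theta(F)=(2-\theta)\,c(F)+(1+\theta)\,\alpha(F).$$

Both $f$ and $f_\theta$ are monotone, subadditive, and additive on edge-disjoint multisets, and $f\le f_\theta$. The *size* $\ell_e$ is the sum of the entries of $c_e+\alpha_e$, and $\ell(F)=\sum_e m_e\ell_e$. The all-ones vector is $\mathbf 1$.

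**Remark 2.** Let $X$ be the set of edges of odd multiplicity in a tour $H$. Let $Y$ be a minimal set of further edges of $H$ with $\kappa(X\cup Y)=1$. Then $X$ is even and $X+2Y$ is a tour contained in $H$. In any multiset, removing two copies of an edge that appears at least three times preserves parity and connectivity. We always do so, and hence multiplicities are at most two.

**Theorem 1.** *Consider the U-GTSP with one budget, and fix $\varepsilon>0$.*

*(a) A tour of price at most $B$ and cost at most $(2+\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

*(b) Unless P = NP, no polynomial-time algorithm always finds a tour of cost at most $(2-\varepsilon)\mathrm{OPT}$, even if it may exceed $B$ by a fixed multiple of the largest edge price.*

**Proof.** (a) Given a bound $C$ and a fixed $\varepsilon'>0$, the algorithm of Ravi and Goemans (1996) finds a spanning tree of cost at most $(1+\varepsilon')C$ whose price is at most that of every spanning tree of cost at most $C$. An optimal tour contains a tree of cost at most OPT and price at most $B$. We try $C=0$ and a geometric sequence of values of $C$, and double the cheapest tree found within the budget.

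(b) Bazgan et al. (1999) proved that, unless P = NP, the longest path cannot be approximated within any constant factor in cubic Hamiltonian graphs. Take such a graph with $n$ vertices. Give every edge one level of cost $2n$ and price 0, and one of cost 1 and price 1. With $B=n$ we have $\mathrm{OPT}\le n$.

A tour of cost at most $(2-\varepsilon)n$ and price at most $n+j$ uses only the second level, and it has between $n-1$ and $n+j$ distinct edges. Its cost is at least $2(n-1)-|X|$, with $X$ as in Remark 2, so $|X|\ge\varepsilon n-2$. The cycle space of its support has dimension at most $j+1$, so $X$ decomposes into at most $j+1$ cycles. One of them has at least $(\varepsilon n-2)/(j+1)$ edges, which gives a constant-factor approximation of the longest path. ♦

## 3. One criterion

### 3.1. Discounts on a spanning tree

When parity correction doubles an edge of a spanning tree, we may delete that edge and reconnect with a cheaper doubled edge. The saving is not additive, because many tree edges may compete for the same replacement. We construct an additive lower bound on it.

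Let $T$ be a spanning tree with root $r$, let $\beta\in\mathbb Q_{\ge0}^E$, and put $E_s=\{e\in E:\beta_e\le s\}$. Let $\operatorname{rec}(X)$ be the minimum of $\beta(Y)$ over the sets $Y\subseteq E$ with $\kappa(X\cup Y)=1$. A *branch* is a component of $T-r$ together with the tree edge joining it to $r$.

Let $P$ be a subtree of $T$ and let $e\in T$ have exactly one end in $P$. We call $e$ an *$s$-exit* of $P$ if some edge of $E_s$ joins $P$ to the component of $T-e$ that does not contain $P$. Such an edge $e$ is also an $s$-exit of every larger subtree containing exactly one of its ends.

Given $A\subseteq T$, a subtree is *stable* if all its edges are in $A$ and none of its $s$-exits is in $A$. Algorithm 1 keeps a vertex $\sigma(C)$ in each component $C$ of $(V,A)$ such that

$$\text{every stable subtree of } C \text{ contains } \sigma(C). \tag{2}$$

The *core* of $C$ is obtained from $\{\sigma(C)\}$ by adding $s$-exits that belong to $A$ for as long as there are any. It is stable and, by (2), it lies in every stable subtree of $C$.

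**Algorithm 1.**

1. Set $A=\emptyset$, $g_e=\beta_e$ for $e\in T$, and $\sigma(\{v\})=v$ for $v\in V$.
2. For each value $s$ of $\beta$ in increasing order, and for each branch, repeat the following while the branch contains a component $C\not\ni r$ whose core has an $s$-exit $e$:
   - let $C'$ be the component containing the other end of $e$;
   - add $e$ to $A$, set $g_e=\min\{\beta_e,s\}$, and set $\sigma(C\cup C')=\sigma(C')$.
3. Return $g$.

Since the core is stable, the chosen edge is not yet in $A$. Hence $C'\neq C$, and there are at most $|V|-1$ additions.

**Theorem 2.** *Algorithm 1 returns a vector with $0\le g\le\beta$ on $T$ such that:*

*(a) $2\operatorname{rec}(T\setminus D)\le\beta(D)+g(D)$ for every $D\subseteq T$;*

*(b) for every $s\geq 0$, each component of $(V,\{e\in T:g_e\le s\})$ that avoids $r$ contains a component of $(V,E_s)$;*

*(c) the values of $g$ on a branch depend only on that branch and on the weighted edges incident with its non-root vertices, where all ends outside the branch may be identified with $r$.*

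**Proof.** We first check (2). It holds initially, and increasing $s$ only creates exits. Suppose that $e$ joins $C$ and $C'$, and let $P$ be a stable subtree of the new component. If $P\subseteq C$, then $P$ was stable before and contains the core of $C$. Thus $e$ is an $s$-exit of $P$ in $A$, a contradiction. So $P$ meets $C'$. An $s$-exit of $P\cap C'$ among the edges of $C'$ would be an $s$-exit of $P$. Hence $P\cap C'$ was stable, and it contains $\sigma(C')$.

Let $A_s$ be the set $A$ after all values up to $s$ have been processed. At that moment the core of a component avoiding $r$ has no $s$-exit, so no edge of $E_s$ leaves it. Since $g\le s$ on $A_s$, this proves (b). Statement (c) holds because the exits of the subtrees of a branch that avoid $r$ are determined by the listed data.

For (a), fix $s$ and let $D_s=\{e\in D:\beta_e>s\}$. Call the $|D_s|+1$ components of $T\setminus D_s$ *parts*. The edges of $E_s$ join the parts into $\kappa_s=\kappa((T\setminus D)\cup E_s)$ classes. We count the pairs $(P,e)$ in which $P$ is a part and $e$ is an $s$-exit of $P$.

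Contract the parts in $T$. For a class with $j$ parts, take the smallest subtree of the contracted tree that contains them. Every $s$-exit of one of these parts is an edge of this subtree. Its other nodes have degree at least two, so the degrees of the $j$ parts add up to at most $2(j-1)$. Hence there are at most $2(|D_s|+1-\kappa_s)$ pairs.

Now let $C$ be a component of $(V,A_s)$ with $j$ edges in $D_s$. Removing them leaves $j+1$ subtrees, of which $j$ avoid $\sigma(C)$. By (2), each of these $j$ subtrees has an $s$-exit $e\in A_s$. This edge lies in $D_s$, so it is an $s$-exit of the part $P$ containing the subtree. The pair $(P,e)$ determines the subtree through the end of $e$ in $P$. Hence there are at least $|D_s\cap A_s|$ pairs.

Comparing the two counts gives

$$2(\kappa_s-1)\le|D_s|+|D_s\setminus A_s|=|\{e\in D:\beta_e>s\}|+|\{e\in D:g_e>s\}|.$$

Integrating over $s$ and using (1) proves (a). ♦

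### 3.2. An affine upper bound

Suppose that $d=1$, and define the edge weights

$$a=c+\alpha,\qquad \beta=c+\alpha/2,\qquad w=2\theta a+(1-2\theta)\,2\beta .$$

Using $e$ once has value $a_e$, using it twice has value $2\beta_e$, and $\beta\le a\le w\le2\beta$. Let $T$ be the minimum spanning tree for $w$, with any root $r$, and let $g$ be given by Algorithm 1. For $X\subseteq E$ put

$$U(X)=a(X)+\beta(T\setminus X)+g(T\setminus X).$$

This is an affine function of the incidence vector of $X$. It can therefore be minimized over the even sets in polynomial time (Edmonds and Johnson, 1973).

**Theorem 3.** *Every $X\subseteq E$ satisfies $a(X)+2\operatorname{rec}(X)\le U(X)$. Moreover, for every tour $H$,*

$$\min\{U(X):X\text{ even}\}\le f_\theta(H).$$

**Proof.** The first statement follows from Theorem 2(a) with $D=T\setminus X$. For the second, we may assume that $H=X^*+2Y^*$ as in Remark 2.

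Let $T'\subseteq T\setminus X^*$ have minimum $g$-weight subject to $\kappa(X^*\cup T')=1$. The connected graph $X^*\cup T'$ contains a set $J$ with $\operatorname{odd}(J)=\operatorname{odd}(T)$. Replacing $J$ by $J\triangle X^*$ if necessary, we have $a(J\cap X^*)\le a(X^*)/2$. Since $g\le\beta\le a$,

$$U(T\triangle J)\le a(T)+a(J\setminus T)+g(J\cap T)\le a(T)+\tfrac12a(X^*)+g(T').$$

Also $U(\emptyset)\le2\beta(T)$. Both sets are even, and averaging with weights $2\theta$ and $1-2\theta$ gives

$$\min U\le w(T)+2\theta g(T')+\theta a(X^*). \tag{3}$$

We claim that

$$w(T)+2\theta g(T')\le w(X^*)+w(Y^*)+2\theta\beta(Y^*). \tag{4}$$

This is clear for $\theta=0$. Otherwise, fix $t\ge0$ and put $s=t/(2\theta)\ge t$. Write $E^w_t=\{e:w_e\le t\}$ and $T^g_s=\{e\in T:g_e\le s\}$, and call the components of $(V,E_t^w)$ *clusters*. Each cluster is spanned by edges of $T$ with $g_e\le\beta_e\le w_e\le s$. It is therefore connected both in $T_s^g$ and in $E_s$.

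Suppose that $n_1$ clusters are *crossed*, meaning that an edge of $X^*$ leaves them, and that $n_0$ are not. As $X^*$ is even, at least two of its edges leave each crossed cluster. Hence $n_1\le|\{e\in X^*:w_e>t\}|$. Furthermore, $\kappa(X^*\cup E_t^w)=n_0+n_2$, where $n_2$ counts the components made of crossed clusters.

At most $n_2$ components of $X^*\cup T_s^g$ contain a crossed cluster. Any other component is a component of $T_s^g$. If it avoids $r$, Theorem 2(b) shows that it contains a component of $E_s$. The latter is a union of uncrossed clusters, so it is a component of $X^*\cup E_s$ that avoids $r$. Allowing one more component for $r$, we obtain $\kappa(X^*\cup T_s^g)\le n_2+\kappa(X^*\cup E_s)$. Consequently,

$$\kappa(E_t^w)+\kappa(X^*\cup T_s^g)\le|\{e\in X^*:w_e>t\}|+\kappa(X^*\cup E_t^w)+\kappa(X^*\cup E_s).$$

Subtract 2 from both sides and integrate over $t$. Since $\kappa(X^*\cup Y^*)=1$, formula (1) gives (4).

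Finally, $w+\theta a=(2-\theta)c+(1+\theta)\alpha$ and $w+2\theta\beta=2c+(1+\theta)\alpha$. Thus (3) and (4) imply $\min U\le f_\theta(H)$. ♦

## 4. Several criteria

In this section and the next, the data are integers and "polynomial" means polynomial in $|E|+\ell(E)$. This restriction is removed in Section 6.

A *near-tour* is a pair $(W,N)$ with $\emptyset\ne W\subseteq V$ and $N$ a tour of $G/W$. Equivalently, $\operatorname{odd}(N)\subseteq W$ and every component of $(V,N)$ meets $W$. We look for a near-tour with $|W|$ bounded that is good in all the criteria.

Fix a tour $H$ and a small constant $\eta$ with $1/\eta$ an integer. In this section, **constants hidden in $O(\cdot)$ depend only on $d$**, and $\|\cdot\|$ is the maximum norm.

By enumeration, we may assume that we know $L=\ell(H)$ and the at most $1/\eta$ edges of $H$ of size greater than $\eta L$. Let $W_0$ consist of their ends and one arbitrary vertex. Shrink $W_0$ to a vertex $r$, and delete all loops and all edges of size greater than $\eta L$. Until Theorem 6, $G$ and $H$ denote what remains. Thus $H$ is a tour, $\ell(H)\le L$, and $\ell_e\le\eta L$ for every edge. We may assume that $m=|E|\ge1$.

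A family of sets indexed by the points of a cube is *steady* if it has two properties. It is computable in polynomial time at rational points. In addition, for some known inverse polynomial $h$, the sets at points within distance $h$ differ in $O(1)$ elements.

We build such families as follows. Suppose that $1/h$ is an integer and that a list $S_p$ of at most $n$ elements is given for each point $p$ of the grid of mesh $h$ in $[0,1]^j$, where $j\le d$. Put

$$\psi_p(z)=\min\big\{1,\max\{0,\,2-2\|z-p\|/h\}\big\}.$$

For $s\in[0,1]$, the *blend* at $(z,s)$ is the union over $p$ of the first $\lfloor s\,\psi_p(z)|S_p|\rfloor$ elements of $S_p$. It has the following properties.

- Only the at most $2^d$ grid points with $\|z-p\|<h$ contribute.
- For $s=1$, it contains the whole list of a grid point nearest to $z$.
- Moving $(z,s)$ by at most $h/(3n)$ changes each prefix by at most one element, so it changes the blend by $O(1)$ elements.

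### 4.1. Slowly varying upper bounds

Number the edges $e_1,\dots,e_m$. For $z\in[0,1]^d$, give edge $e=e_j$ its own multiplier vector $\mu^e(z)$ and scalar data:

$$\mu^{e}_i(z)=\eta\,\lceil z_i/\eta+j/m\rceil,\qquad c_e^z=\mu^e(z)\cdot c_e,\qquad \alpha_e^z=\mu^e(z)\cdot\alpha_e .$$

Then $z_i\le\mu_i^e(z)\le z_i+2\eta\le3$. In each coordinate, different edges jump at different multiples of $\eta/m$. Hence, in a box of side less than $\eta/m$, the data of at most $d$ edges vary.

Let $h_0=\eta/(3m)$ and let $p$ be a point of the grid of mesh $h_0$. For the data at $p$, the tree $T_p$ of Section 3.2 satisfies $\beta(T_p)\le w(T_p)\le6L$, because $H$ contains a spanning tree.

Give each vertex the $\beta$-weight of its parent edge in $T_p$. Proceeding from the leaves, select a vertex and cut off its remaining subtree whenever that subtree weighs more than $\eta L$. At most $6/\eta$ vertices are selected. Let $W_p$ consist of these vertices, the root $r$, and the ends of the edges whose data vary within distance $h_0$ of $p$. Then $|W_p|\le\omega:=6/\eta+2d+1$, and each component of $T_p-W_p$ has $\beta$-weight at most $\eta L$.

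Let $W(z)$ be the blend of the lists $W_p$ at $(z,1)$, so that $|W(z)|\le2^d\omega$. Let $U_z$ be the function of Section 3.2 for $G/W(z)$ with the data at $z$, rooted at the shrunk vertex. Loops are kept, so $U_z$ is defined on all subsets of $E$. Let $u(z)$ be its minimum over the sets $X$ with $\operatorname{odd}(X)\subseteq W(z)$. By Theorem 3,

$$u(z)\le z\cdot f_\theta(H)+4\eta L. \tag{5}$$

**Theorem 4.** *Let $h_1=h_0/(3\omega)$.*

*(a) If $X$ has $j$ odd vertices outside $W(z)$, then $U_z(X)\ge u(z)-4j\eta L$.*

*(b) If $\|z-z'\|\le h_1$, then the data at $z$ and $z'$ differ on at most $d$ edges, $|W(z)\triangle W(z')|=O(1)$, $|U_z(X)-U_{z'}(X)|=O(\eta L)$ for every $X$, and $|u(z)-u(z')|=O(\eta L)$.*

**Proof.** Let $p$ be a grid point nearest to $z$, and let $W\supseteq W(z)\supseteq W_p$. On $G/W$, the data at $z$ and at $p$ differ only on loops. The minimum spanning tree of $G/W$ is therefore contained in $T_p$. Each of its branches consists of a connected subgraph of $T_p-W$ and one more edge, so

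$$\text{every branch has }\beta\text{-weight at most }4\eta L. \tag{6}$$

(a) Taking the symmetric difference of $X$ with the tree paths from its $j$ odd vertices to the root makes it even in $G/W(z)$. Switching a tree edge changes $U_z$ by $|a_e-\beta_e-g_e|\le\beta_e$. Now apply (6).

(b) The point $z'$ is within distance $h_0$ of $p$. So the data differ on at most $d$ edges, all with both ends in $W(z)$. The bound on $W(z)\triangle W(z')$ is a property of the blend.

Enlarge $W(z)$ to $W^*=W(z)\cup W(z')$ one vertex at a time. Shrinking a vertex into the root deletes from the minimum spanning tree one edge of its path to the root. All other branches are unchanged and, by Theorem 2(c), keep their discounts. By (6), the function changes by at most $8\eta L$ in each step.

The same argument applies from $z'$. On $G/W^*$, the two sets of data differ on at most $d$ loops, each contributing at most $3\eta L$. This bounds $|U_z-U_{z'}|$.

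Finally, a minimizer for $z$ has $O(1)$ odd vertices outside $W(z')$. By (a), $u(z')\le u(z)+O(\eta L)$, and the reverse inequality follows by symmetry. ♦

### 4.2. Slowly varying minimizers

The exact minimizers at two nearby points may be entirely different. The next theorem shows that a few odd vertices suffice to avoid such jumps.

**Theorem 5.** *There is a steady family $X(z)\subseteq E$, $z\in[0,1]^d$, such that $X(z)$ has $O(1)$ odd vertices outside $W(z)$ and $U_z(X(z))\le u(z)+O(\eta L)$.*

**Proof.** We encode even sets as matchings. At each vertex $v$, place a node $(e,v)$ for each incident edge $e$, and one more node $v^*$. Join by a *link* any two nodes at the same vertex. Also join the two nodes of each edge $e$ by a link $\bar e$. For a set $M$ of links, let $X(M)=\{e:\bar e\notin M\}$.

A node $(e,v)$ is *regular* for $M$ if it has degree one, and $v^*$ is regular if it has degree zero. If all nodes at $v$ are regular, the nodes $(e,v)$ with $e\in X(M)$ are matched in pairs, so $v$ has even degree in $X(M)$. Conversely, every $X$ equals $X(M)$ for some $M$ whose only irregular nodes are the $v^*$ with $v\in\operatorname{odd}(X)$.

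Call $M$ *good at $z$* if it has $O(1)$ irregular nodes apart from the $v^*$ with $v\in W(z)$, and $U_z(X(M))\le u(z)+O(\eta L)$. By Theorem 4(b), such a set is also good, with larger constants, at every point within distance $h_1$ of $z$.

For $j=0,\dots,d$, we define a good set $M(z)$ at all points whose last $d-j$ coordinates are multiples of $h_1$, steadily in the first $j$ coordinates. The hidden constants increase at each of these $d$ stages. For $j=0$ we encode an exact minimizer at each grid point.

To pass from $j$ to $j+1$, fix grid values $y$ of the last $d-j-1$ coordinates and consecutive grid values $t,t+h_1$ of coordinate $j+1$. For $x\in[0,1]^j$, put

$$M_0(x)=M(x,t,y),\qquad M_1(x)=M(x,t+h_1,y),\qquad Z(x)=M_0(x)\triangle M_1(x).$$

The family $Z$ is steady, with some parameter $h$ whose inverse we take to be an integer.

At each point $p$ of the grid of mesh $h$, pair the two links at every node of degree two in $Z(p)$. This decomposes $Z(p)$ into open and closed trails. List its links trail by trail, in the order of traversal. A prefix of this list separates the paired links of at most two nodes.

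For $s<1$, let $P(x,s)$ be the intersection of $Z(x)$ with the blend of these lists at $(x,s)$. Let $P(x,1)=Z(x)$. The blend at $(x,1)$ misses only $O(1)$ links of $Z(x)$, so $P$ is steady. For $z=(x,t+sh_1,y)$, define

$$M(z)=M_0(x)\triangle P(x,s),\qquad M'(z)=M_1(x)\triangle P(x,s).$$

At $s=0$ and $s=1$, the set $M(z)$ agrees with its earlier definition. Hence $M$ is steady in the first $j+1$ coordinates.

Consider a node that is regular for both $M_0(x)$ and $M_1(x)$. In $Z(x)$ it has either no link or one link from each set. It remains regular for $M(z)$ and $M'(z)$ unless $P(x,s)$ contains exactly one of these links. That can happen only if, for some contributing grid point $p$, the node is incident with $Z(p)\triangle Z(x)$ or is separated by the prefix of $p$. There are $O(1)$ such nodes. Thus $M(z)$ and $M'(z)$ both satisfy the condition on irregular nodes.

The incidence vectors of $M(z)$ and $M'(z)$ have the same sum as those of $M_0(x)$ and $M_1(x)$. Since $U_z$ is affine and the latter two sets are good at $z$,

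$$U_z(X(M(z)))+U_z(X(M'(z)))\le2u(z)+O(\eta L).$$

By Theorem 4(a), the second term is at least $u(z)-O(\eta L)$. Hence $M(z)$ is good at $z$.

Each evaluation uses $O(1)$ evaluations of the previous stage, so it takes polynomial time. After stage $d$ we set $X(z)=X(M(z))$. ♦

### 4.3. Choosing the multipliers

**Theorem 6.** *Fix $d$, $\theta\in[0,1/2]$ and $\varepsilon>0$. There are a constant $q$ and a polynomial algorithm that, given a connected graph with integer data, lists near-tours $(W,N)$ with $|W|\le q$ such that, for every tour $H$, one of them satisfies*

$$f(N)\le f_\theta(H)+\varepsilon\,\ell(H)\mathbf 1 .$$

**Proof.** Consider the correct choice of $L$ and $W_0$. Let $Y(z)$ be the minimum spanning tree, for the weights $\beta$ at $z$, of the graph obtained from $G/W(z)$ by contracting $X(z)$. Identifying two vertices, or changing one weight, alters a minimum spanning tree in at most two edges. Hence $Y$ is steady.

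Let $N(z)=X(z)+2Y(z)$. Together with the set $W(z)\cup\operatorname{odd}(X(z))$, it forms a near-tour. By Theorems 3 and 5 and inequality (5),

$$z\cdot f(N(z))\le U_z(X(z))\le z\cdot f_\theta(H)+O(\eta L). \tag{7}$$

Triangulate the simplex $\{z\ge0:\sum_i z_i=1\}$ with an inverse polynomial mesh, so finely that $N$ changes by $O(1)$ edges within each cell. By (7), each vertex $z$ of the triangulation has an index $i$ such that $z_i>0$ and

$$f(N(z))_i\le f_\theta(H)_i+O(\eta L).$$

Label $z$ with such an index. By Sperner's lemma, some cell carries all $d$ labels. Every edge has size at most $\eta L$, so any vertex $z$ of this cell satisfies $f(N(z))\le f_\theta(H)+O(\eta L)\mathbf 1$.

The hidden constant does not depend on $\eta$, and we choose $\eta$ so that the error is at most $\varepsilon L$. The algorithm lists the near-tours of all the vertices of the triangulation, with $r$ expanded back into $W_0$. It does so for every choice of $L$ and $W_0$ that leaves a connected graph, and it uses no other information about $H$. ♦

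## 5. Removing the defects

The vertices of $W$ may be far apart, so joining them can be expensive. In that case, a fixed proportion of the size of the unknown tour lies in cuts that it crosses only a few times. The edges in those cuts can be guessed without any loss. The interfaces, the dynamic program and the recursive scheme below come from Traub et al. (2022). What decreases along our recursion is an additive error common to all the criteria.

An *interface* on $S\subseteq V$ is a triple $\Phi=(I,Q,\mathcal C)$, where $Q\subseteq I\subseteq S$, $I\neq\emptyset$, and $\mathcal C$ is a partition of $I$. A *$\Phi$-tour* is a multiset $F$ of edges of $G(S)$ such that $\operatorname{odd}(F)=Q$, every component of $(S,F)$ meets $I$, and each class of $\mathcal C$ lies in one component. Tours are the case $S=V$, $|I|=1$, $Q=\emptyset$.

Given a $\Phi$-tour $F$ and a non-empty $M\subseteq S$, let $F[M]$ consist of the edges of $F$ inside $M$. The *induced interface* $\Phi_M$ is defined as follows. Its vertices are those of $I\cap M$ and the ends in $M$ of the edges of $F\cap\delta(M)$. Its odd set is $\operatorname{odd}(F[M])$, and its partition is given by the components of $(M,F[M])$. Then $F[M]$ is a $\Phi_M$-tour, and every $\Phi_S$-tour is a $\Phi$-tour.

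**Remark 3.** Suppose that $M$ is partitioned into sets $M_i$ and that each $F[M_i]$ is replaced by any $\Phi_{M_i}$-tour. Then $F[M]$ remains a $\Phi_M$-tour. Indeed, all parities are preserved. Interface vertices of the sets $M_i$ that were connected remain connected, and every other vertex is connected to one of them.

**Theorem 7.** *Fix $d$, $\theta\in[0,1/2]$ and $\varepsilon>0$ with $1/\varepsilon$ an integer. For integer data, a polynomial algorithm lists tours such that, for every tour $H$, one of them, $H'$, satisfies*

$$f(H')\le f_\theta(H)+13\varepsilon\,\ell(H)\mathbf 1 .$$

**Proof.** Call $\gamma$ *attainable* if for every constant $\nu$ there is a polynomial algorithm with the following property. Given $S$ and $\Phi$ with $|I|\le\nu$, it lists $\Phi$-tours so that every $\Phi$-tour $F$ has a listed $F'$ with

$$f(F')\le f_\theta(F)+\gamma\,\ell(F)\mathbf 1 .$$

The value 7 is attainable. Take a minimum-size edge set with odd set $Q$. Add two copies of a minimum-size spanning tree of $G(S)/I$, and two copies of a 2-approximate Steiner forest for $\mathcal C$ (Goemans and Williamson, 1995). The result is a $\Phi$-tour of size at most $7\ell(F)$.

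We show that if $\gamma$ is attainable, then so is $\max\{13\varepsilon,(1-\varepsilon)\gamma\}$. A constant number of repetitions then proves the theorem.

Fix a $\Phi$-tour $F$. Let $G'$ have vertex set $S$ and contain the edges of $G(S)$ of size at most $\varepsilon\ell(F)/\nu$, together with the at most $\nu/\varepsilon$ larger edges of $F$. There are polynomially many candidates for $G'$, and we try them all. As $F$ has at most $\nu$ components, there is an edge set $F^+$ with $\ell(F^+)\le\varepsilon\ell(F)$ such that $F\cup F^+$ has the same components as $G'$.

The multiset $F$ is a tour of $G'/I$. We apply Theorem 6 to this graph and try every listed pair. One of them gives a multiset $N$ and a set $Z\supseteq I$ with $|Z|\le\nu+q$, such that $\operatorname{odd}(N)\subseteq Z$, every component of $(S,N)$ meets $Z$, and

$$f(N)\le f_\theta(F)+\varepsilon\ell(F)\mathbf 1 .$$

Measure distances in $G'$ by $\ell$. Take a minimum spanning forest on $Z$ for these distances, with one tree for each component of $G'$, and let $\Lambda$ be its weight. The algorithm carries out both constructions below and keeps the results that are $\Phi$-tours.

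*Case 1: $\Lambda\le6\varepsilon\ell(F)$.* Let $R$ be the union of shortest paths realizing the forest. The set $\operatorname{odd}(N)\triangle Q\subseteq Z$ has even cardinality in each component of $G'$, because $Q=\operatorname{odd}(F)$. Hence it equals $\operatorname{odd}(J)$ for some $J\subseteq R$.

The multiset $N+J+2(R\setminus J)$ has odd set $Q$ and the same components as $G'$, so it is a $\Phi$-tour. Its error is at most $\varepsilon\ell(F)+2\Lambda\le13\varepsilon\ell(F)$.

*Case 2: $\Lambda>6\varepsilon\ell(F)$.* For $\rho\ge0$, partition $Z$ into the classes generated by the pairs at distance at most $2\rho$. The *moat* of a class is the set of vertices within distance $\rho$ of it. It is *active* if its component of $G'$ contains another class.

Moats with the same $\rho$ are disjoint, and they grow and merge as $\rho$ increases. The active moats therefore form a laminar family $\mathcal L$, in which at most $|Z|$ members are pairwise disjoint. Let $y_M$ be the measure of the set of radii at which $M$ is an active moat. Then

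$$\sum_{M\in\mathcal L}y_M\ge\Lambda/2,\qquad\qquad \sum_{M:\,e\in\delta(M)}y_M\le\ell_e\quad\text{for every edge } e \text{ of } G'. \tag{8}$$

The first inequality follows from (1), applied in each component. For the second, let the ends of $e$ be at distances $\rho_1,\rho_2$ from $Z$. They lie in no moat before these radii, and they lie in a common moat from $\rho^*=(\rho_1+\rho_2+\ell_e)/2$ onwards. So the sum is at most $(\rho^*-\rho_1)+(\rho^*-\rho_2)=\ell_e$.

Call $M\in\mathcal L\cup\{S\}$ *thin* if $F$ has at most $1/\varepsilon$ edges in $\delta(M)$, counted with multiplicity. By (8), the moats that are not thin have total $y$-weight at most $\varepsilon\ell(F)$. An active moat not crossed by $F$ is crossed by $F^+$, so these moats also have total weight at most $\varepsilon\ell(F)$. Let $F_0$ consist of the edges of $F$ in the cuts of thin sets. By (8) again,

$$\ell(F_0)\ge\Lambda/2-2\varepsilon\ell(F)\ge\varepsilon\ell(F). \tag{9}$$

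Put $\nu'=\nu+(\nu+q+1)/\varepsilon$. We process the sets $M\in\mathcal L\cup\{S\}$ in order of increasing cardinality, building a list for every interface on $M$ with at most $\nu'$ vertices. To do so, we enumerate:

- disjoint members $M_1,\dots,M_j$ of $\mathcal L$ properly contained in $M$, where $0\le j\le|Z|$, and one entry from one list of each of them;
- an interface with at most $\nu'$ vertices on $M_0=M\setminus\bigcup_{i\geq1} M_i$, and one entry returned for it by the algorithm with error $\gamma$ (nothing if $M_0=\emptyset$);
- a multiset of at most $|Z|/\varepsilon$ edges joining different sets among $M_0,\dots,M_j$.

The union is entered in the list of each interface on $M$ for which it is a tour. Each list keeps one entry for each value of $f$. There are at most $(2\ell(E)+1)^d$ such values, so the procedure is polynomial.

We claim that, for every thin $M$, the list of $\Phi_M$ contains an entry $F'$ with

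$$f(F')\le f_\theta(F[M])+\gamma\,\ell(F[M]\setminus F_0)\mathbf 1 .$$

Let $M_1,\dots,M_j$ be the maximal thin proper subsets of $M$. The induced interfaces on $M,M_0,\dots,M_j$ have at most $\nu'$ vertices. For $i\ge1$, choose the entry given by induction. For $M_0$, choose the entry that approximates $F[M_0]$. By laminarity, $F[M_0]$ contains no edge of $F_0$.

Between the sets $M_i$, choose the actual edges of $F$. There are at most $|Z|/\varepsilon$ of them, and they contribute no error because $f\le f_\theta$. By Remark 3, the union is a $\Phi_M$-tour. Adding the bounds of these edge-disjoint pieces proves the claim.

For $M=S$, the claim and (9) give an error of at most $(1-\varepsilon)\gamma\,\ell(F)$. ♦

## 6. The approximation algorithm

We now return to rational data and to polynomial time in the usual sense.

**Theorem 8.** *Fix $d$, $\theta\in[0,1/2]$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given a graph with vectors $c_e,\alpha_e\in\mathbb Q^d_{\ge0}$ and a target $t\in\mathbb Q_{\ge0}^d$, either returns a tour $H'$ with*

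$$c(H')+\alpha(H')\le(1+\varepsilon)\,t,$$

*or correctly reports that no tour $H$ satisfies $(2-\theta)\,c(H)+(1+\theta)\,\alpha(H)\le t$.*

**Proof.** Suppose that such a tour $H$ exists. Delete the edges for which $c_e+\alpha_e\le t$ fails, since $H$ uses none of them. Criteria with $t_i=0$ now vanish and can be dropped.

Take $\varepsilon'\le\varepsilon/(188d)$ with $1/\varepsilon'$ an integer, and let $n=|E|/\varepsilon'$. Multiply the data of criterion $i$ by $n/t_i$ and round them up. The new data are polynomially bounded integers. With respect to them,

$$f_\theta(H)\le(n+6|E|)\mathbf 1=(1+6\varepsilon')n\,\mathbf 1,\qquad \ell(H)\le2\sum_i f_\theta(H)_i\le14dn .$$

Theorem 7, applied with $\varepsilon'$, lists a tour whose scaled value is at most $(1+6\varepsilon'+182d\varepsilon')n\le(1+\varepsilon)n$ in every criterion. Its original value is at most $(1+\varepsilon)t$. If no listed tour meets this bound, we report that $H$ does not exist. ♦

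**Corollary 1.** *Fix the number of budgets, $\theta\in(0,1/2]$ and $\varepsilon>0$. Given a feasible U-GTSP instance, a deterministic polynomial-time algorithm finds a tour and upgrade levels with*

$$\text{price}\le(1+\theta)B\qquad\text{and}\qquad\text{cost}\le(2-\theta+\varepsilon)\,\mathrm{OPT}.$$

**Proof.** Apply Remark 1, with one criterion for the cost and one for each budget. Let $\varepsilon'=\min\{\theta,\varepsilon\}/10$ and $\theta'=\theta-2\varepsilon'$. Run the algorithm of Theorem 8 with parameters $\theta'$ and $\varepsilon'$ and with the targets

$$t=\big((2-\theta')C,\ (1+\theta')B\big).$$

Here $C$ takes the value 0 and the values of a geometric sequence of ratio $1+\varepsilon'$. The sequence starts at the smallest positive cost and ends beyond twice the sum of all costs.

Every returned tour has price at most $(1+\varepsilon')(1+\theta')B\le(1+\theta)B$. One value of $C$ lies between OPT and $(1+\varepsilon')\mathrm{OPT}$. For this value a tour is returned, and its cost is at most $(1+\varepsilon')^2(2-\theta')\mathrm{OPT}\le(2-\theta+\varepsilon)\mathrm{OPT}$. We output the cheapest tour returned. ♦

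## 7. Conclusions

With one strict budget, doubling a budgeted spanning tree is essentially the best possible polynomial-time method for the U-GTSP, unless P = NP. We have shown that a proportional excess $\theta\le1/2$ in the budget reduces the cost factor by $\theta-\varepsilon$, for any fixed number of budgets. At $\theta=1/2$, the cost is within $\varepsilon$ of the guarantee of Christofides and Serdyukov. Since the problem contains the metric TSP, any cost factor below $3/2$ would also be a guarantee for that problem.

We have proved optimality only at the strict-budget end of this trade-off. It remains open whether a cost factor bounded away from 2 is possible with an arbitrarily small fixed excess.

The degree of the polynomial running time in Corollary 1 is very large. In contrast, the procedure of Section 3 needs only Algorithm 1, two spanning trees and one matching computation. Testing it as a Lagrangian primal heuristic within branch-and-cut is a natural next step.
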